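# Network Size and Sample Size in Classification Logit Two-sample Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier network does not have to approximate the log density ratio in order to tell two distributions apart. We determine how large it does have to be. Suppose that the distributions lie near an unknown $d$-dimensional manifold, that their class probability is $s$-smooth, and that their Jensen–Shannon divergence is at least of order $\epsilon^2$. Put $k=\epsilon^{-d/s}$. Up to logarithmic factors, the best held-out logit test based on a ReLU network with $W$ weights and $L\ge2$ hidden layers needs

$$\frac1{\epsilon^2}\Big(\sqrt k+\frac{k}{\sqrt{WL}+\epsilon^2WL}\Big)$$

samples. The lower bound holds for every training algorithm, and extends to general function classes with the pseudo-dimension in place of $WL$. At one end of the curve, three neurons suffice with the sample size required for estimation. At the other end, minimax testing from $n$ samples requires $WL$ of order $\min\{n,n^{2d/(4s+d)}\}$, polynomially more than optimal estimation from the same data. When $s<d/4$, every rate-optimal logit test memorizes a constant number of bits per training point.

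## 1 Introduction

The two-sample problem is to decide from data whether two distributions $p$ and $q$ are equal. A common method for complex data is to train a classifier on part of the two samples and check whether it separates the rest [17, 24]. Cheng and Cloninger [10] proposed comparing the averages of the classifier's logit. Under an assumption on the optimization, they proved that this test is consistent once the network can approximate a smooth surrogate of $\log(p/q)$. For data near a $d$-dimensional manifold in $\mathbb R^D$, the size they require is governed by $d$.

Approximation theory gives only a sufficient size. A test needs no more than a logit whose correlation with $p-q$ exceeds the sampling noise, so a far smaller network might work at some cost in data. On the other hand, the best tests detect differences too faint to be estimated, and a network sized for estimation might miss them.

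This paper finds the exchange rate between network size and sample size. Let $\epsilon$ be the separation, $s$ the smoothness, and $k=\epsilon^{-d/s}$ the number of cells needed to resolve the difference. For a capacity $P>0$, define

$$N(\epsilon,P)=\frac1{\epsilon^2}\Big(\sqrt k+\frac{k}{\sqrt P+\epsilon^2P}\Big).\tag{1}$$

This function has three regimes. The middle one is present when $s<d/4$.

| Capacity | Order of $N(\epsilon,P)$ |
|---|---|
| $P\le\min\{k,\epsilon^{-4}\}$ | $k/(\epsilon^2\sqrt P)$ |
| $\epsilon^{-4}\le P\le\sqrt k/\epsilon^2$ | $k/(\epsilon^4P)$ |
| $P\ge\min\{k,\sqrt k/\epsilon^2\}$ | $\sqrt k/\epsilon^2$, the minimax value |

The results are the following.

- **The size–sample law.** ReLU networks with $W$ weights and $L$ hidden layers have sample complexity $N(\epsilon,WL)$, up to logarithmic factors, for every $s>0$ (Theorem 5.4).
- **A lower bound for general classifiers.** No class of pseudo-dimension $P$ improves on $N(\epsilon,P)$ by more than logarithmic factors, however it is trained (Theorem 5.3). The same argument shows that rate-optimal logit tests must memorize their training data (Corollary 5.5).
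- **Small shallow networks.** With $H\ge3$ neurons in at most two hidden layers, $O(N(\epsilon,H))$ samples suffice (Theorem 4.3). This bound has no logarithmic factor and no dependence on $D$. Training takes polynomial time and does not use the manifold.

For comparison, take $s=2$. At divergence $\epsilon^2$, the sufficient conditions of [10] ask for about $\epsilon^{-d}$ parameters and $\epsilon^{-4-2d}$ training samples. Under the assumptions of Section 2.2, three neurons and $O(\epsilon^{-2-d/2})$ samples are enough.

### 1.1 Related works

**Minimax and classifier tests.** The rate $\sqrt k/\epsilon^2$ goes back to Ingster [21]; see [3] for two samples and [11] for kernel tests on manifolds. Gerber, Han and Polyanskiy [18] attained it by a held-out test with an unrestricted histogram classifier. Neural network tests have been analyzed through approximation [10, 29] and through tangent kernels [22]. These works do not give a necessary network size.

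**Tests with few features.** Sufficient numbers of random features for optimal kernel tests are given in [12, 25], and [13] studies running time. Liu, Shang and Cheng [23] find the number of random projections needed by a kernel ridge regression test. These results concern particular statistics. Our lower bound must allow the features to be learned in an arbitrary way. Gerber, Jiang, Polyanskiy and Sun [19] show that the best half-space captures a squared discrepancy of order $\epsilon^{2+(d+1)/s}$ in the worst case. With three neurons we obtain $\epsilon^{2+d/s}$.

**Information constraints and memorization.** The two decreasing branches of (1) have analogues for discrete distributions. A square-root gain from random hashing appears in communication-constrained testing [1], and the expression $k/(\epsilon^4P)$ appears for the streaming tester of [14]. We borrow the idea of compressing the domain. In our problem the learner has unlimited access to the training set, and only its output is constrained. Large models or memorization have been shown necessary for other tasks in [5, 6, 16].

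**Tools.** The constructions use ridge functions with vanishing moments [7], random binning [26], signed hashing [8] and bit extraction [4]. The lower bound uses the mutual information method of [27].

## 2 Logit test with a network of limited size

### 2.1 Preliminary: the logit test

The training set $\mathcal D_{\rm tr}$ and the testing set each contain $n$ points from $p$ and $n$ points from $q$, all independent. A *training rule* is a measurable, possibly randomized, map from $\mathcal D_{\rm tr}$ to a function $\hat f$. With testing points $x_i\sim p$ and $y_i\sim q$, the statistic is $\hat T[\hat f]$, where

$$\hat T[f]=\frac1n\sum_{i=1}^nf(x_i)-\frac1n\sum_{i=1}^nf(y_i).$$

The permutation $p$-value is the fraction of balanced relabelings of the testing set whose statistic is at least the observed one. The test rejects when this fraction is at most $\alpha$. It has level $\alpha$ for every training rule, and is unchanged when $f$ is replaced by $af+b$ with $a>0$.

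Write $\mu=(p+q)/2$, $p=(1+\eta)\mu$ and $q=(1-\eta)\mu$, so that $\eta=\tanh(\frac12\log\frac pq)$. Inner products and norms are those of $L^2(\mu)$ unless indicated. The population statistic is

$$T[f]=\int f\,d(p-q)=2\langle\eta,f\rangle .$$

The Jensen–Shannon divergence satisfies $\frac12\|\eta\|^2\le{\rm JSD}(p,q)\le(\log2)\|\eta\|^2$.

### 2.2 Near-manifold alternatives

Let $\mathcal M$ be a compact connected smooth $d$-dimensional manifold without boundary in the unit ball of $\mathbb R^D$. Let ${\rm vol}$ be its volume measure, normalized to mass one. Fix $A\ge1$ such that, for all $u\in\mathcal M$, $r>0$ and smooth $g$,

$$A^{-1}\min\{r,1\}^d\le{\rm vol}(B(u,r))\le Ar^d,\tag{2}$$

$$\iint_{|u-u'|\le r}(g(u)-g(u'))^2\,d{\rm vol}\,d{\rm vol}\le Ar^{d+2}\int|\nabla g|^2\,d{\rm vol}.\tag{3}$$

Such an $A$ always exists (Appendix A). For $s>0$, let $\|g\|_{H^s}^2=\sum_j(1+\lambda_j)^sg_j^2$, where $\lambda_j$ are the Laplace–Beltrami eigenvalues and $g_j$ are the coefficients of $g$ in an orthonormal eigenbasis of $L^2({\rm vol})$. Put $m=d+3$.

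For $0<\epsilon\le1$, the class $\mathcal A(\epsilon)$ consists of the pairs $(p,q)$ with $\|\eta\|\ge\epsilon$ for which there are jointly distributed $Z\sim\mu$ and $U\in\mathcal M$, and a function $g$ on $\mathcal M$, such that:

- **(A1)** the density of $U$ with respect to ${\rm vol}$ lies in $[A^{-1},A]$;
- **(A2)** $\mathbb E[\,|Z-U|^m\mid U]\le(c_0\epsilon^{1/s})^m$;
- **(A3)** $\|g\|_{H^s}\le A$ and $\mathbb E(\eta(Z)-g(U))^2\le c_0^2\|\eta\|^2$.

Here $c_0=c_0(d,s,A)>0$ is the constant of Lemma 3.1.

On-manifold data correspond to $Z=U$. If $\log(p/q)$ is Lipschitz on $\mathbb R^D$ and $C^2$ on $\mathcal M$, one can take $s=2$, $g=\eta|_{\mathcal M}$ and $A$ large enough. Then (A2) and (A3) hold whenever $|Z-U|$ has, given $U$, an exponential tail whose scale is a small multiple of $\epsilon$. The density bounds (A1), and the conditional form of the tail bound, are additional to the assumptions of [10].

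### 2.3 Network size and sample complexity

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. For a function class $\mathcal F$, let $n^*(\epsilon,\mathcal F)$ be the least $n$ for which some training rule with values in $\mathcal F$ gives power at least $1-\beta$ throughout $\mathcal A(\epsilon)$.

Let $\mathcal N(W,L)$ be the class of feed-forward ReLU networks with at most $L$ hidden layers and at most $W$ nonzero weights and biases, not counting the output bias. The connections may be chosen from the data, and the weights are unbounded.

The *pseudo-dimension* of $\mathcal F$ is the VC dimension of the sets $\{(x,t):f(x)>t\}$, $f\in\mathcal F$. We use two known facts.

- **(F1)** Composition with a fixed nondecreasing function does not increase the pseudo-dimension. A $[-1,1]$-valued class of pseudo-dimension at most $P$, $P\ge1$, has $\delta$-packing number at most $(C/\delta)^{CP}$ in $L^2$ of any probability measure, for $0<\delta\le1$ and an absolute constant $C$ [2, 28].
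- **(F2)** A fixed ReLU architecture with $W$ parameters and $L$ layers has pseudo-dimension $O(WL\log W)$ [4].

Constants $c,C$ may change from line to line and depend only on $d,s,A,\alpha,\beta$. In Theorem 4.4 and Section 5 they may also depend on $\mathcal M$ and $D$, and there $\epsilon$ is assumed smaller than a constant of the same kind.

### 2.4 Roadmap of analysis

1. A positive kernel of bandwidth about $\epsilon^{1/s}$ captures the difference between $p$ and $q$ (Lemma 3.1).
2. A random dictionary of about $J$ features keeps, on average, a fraction $J/k$ of the squared signal (Proposition 3.2).
3. One gradient step, with restarts, turns this average into a reliable witness function (Proposition 4.1). The witness is then realized by a small network.
4. Conversely, against a random alternative, the output of a small class has little correlation with $p-q$ (Lemma 5.1).
5. Small correlation of a suitably clipped logit forces trivial power, however heavy the tails of the logit are (Lemma 5.2).

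The proofs are collected in Section 6.

## 3 Random Dictionaries for Near-manifold Densities

### 3.1 Near-manifold kernel integrals

For an integer $\ell\ge2$, let

$$\psi_\ell(t)=\sum_{i=0}^\ell(-1)^i\binom\ell i(t-i)_+ .$$

This function uses $\ell+1$ neurons and is supported in $[0,\ell]$. For $\ell=2$ it is a hat. Its Fourier transform satisfies $|\hat\psi_\ell(t)|^2=(2\sin(t/2))^{2\ell}/t^4$. With $w$ standard Gaussian in $\mathbb R^D$, define

$$\rho_\ell(z)=\mathbb E\int\psi_\ell(w\cdot z-b)\psi_\ell(-b)\,db=\frac1{2\pi}\int|\hat\psi_\ell(t)|^2e^{-t^2|z|^2/2}\,dt,$$

$$\rho_\square(z)=\big(\mathbb E(1-|w\cdot z|)_+\big)^m .$$

Both kernels are positive, bounded, decreasing functions of $|z|$ that do not depend on $D$. Since $|\hat\psi_m(t)|^2\le t^{2m-4}$, we have $\rho_m(z)\le C|z|^{-(2m-3)}$. Also $\rho_\square(z)\le C|z|^{-m}$. Thus $\kappa=\rho_m$ and $\kappa=\rho_\square$ both satisfy

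$$c\,\mathbf 1\{|z|\le1\}\le\kappa(z)\le C(1+|z|)^{-m}.\tag{4}$$

**Lemma 3.1.** *There are $c_0,c_1\in(0,1)$, depending only on $d,s,A$, with the following property. Let $h=c_1\epsilon^{1/s}$, let $\kappa\in\{\rho_m,\rho_\square\}$, and write $\kappa_h(z,z')=\kappa((z-z')/h)$. For every $(p,q)\in\mathcal A(\epsilon)$,*

$$\sup_z\int\kappa_h(z,z')\,d\mu(z')\le\frac Ck,\qquad\iint\kappa_h(z,z')\eta(z)\eta(z')\,d\mu\,d\mu\ge\frac{c\|\eta\|^2}k .$$

We keep this value of $h$ from now on.

### 3.2 Three dictionaries

A *dictionary* is a finite or countable family $\Phi=(\phi_j)$ of functions. Associate with it

$$\theta_j=T[\phi_j],\qquad\Gamma_{jj'}=\langle\phi_j,\phi_{j'}\rangle,\qquad S=\sum_j\theta_j^2,\qquad F^2=\sum_{j,j'}\Gamma_{jj'}^2 .$$

The quantity $S$ measures the signal, and $F$ will control the noise. Fix an integer $1\le J\le k$.

**Ridge dictionary.** For $\omega=(w,b)$, let

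$$\psi_\omega(x)=\psi_\ell(w\cdot x/h-b),\qquad\Sigma_\omega=\{x:0\le w\cdot x/h-b\le\ell\}.$$

Let $d\omega$ be the product of the standard Gaussian law of $w$ and $db/\ell$. Then

$$\int\mathbf 1_{\Sigma_\omega}(x)\,d\omega=1\quad\text{for every }x.\tag{5}$$

Hence $\hat\mu(\Sigma_\omega)\,d\omega$ is a probability measure for any reference distribution $\hat\mu$. To sample it, draw $w$, draw $z\sim\hat\mu$, and take $w\cdot z/h-b$ uniform on $[0,\ell]$. The dictionary consists of $J$ independent copies of $\phi_\omega=\psi_\omega/\sqrt{\hat\mu(\Sigma_\omega)}$. We take either $\ell=m$, or $\ell=2$ and $J=1$.

**Cell dictionary.** Let $G\in\mathbb R^{m\times D}$ be standard Gaussian and $\upsilon$ uniform on $[0,1]^m$. The cell of $x$ is $\mathsf c(x)=\lfloor Gx/h+\upsilon\rfloor\in\mathbb Z^m$. Write $\mathbf 1_{\mathbf i}$ for the indicator of $\{\mathsf c(x)=\mathbf i\}$. Include each function $\sqrt k\,\mathbf 1_{\mathbf i}$ independently with probability $J/k$.

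**Hashed dictionary.** Let $J$ be a power of two. Encode $\mathbf i\in\mathbb Z^m$ by its signs and binary digits, a finitely supported sequence of bits. Apply $1+\log_2J$ independent affine forms over $\mathbb F_2$ with uniformly random coefficients. This gives a sign $\mathsf s(\mathbf i)$ and a bucket $\mathsf b(\mathbf i)\in\{1,\dots,J\}$. Each map has uniform, pairwise independent values, and the two maps are independent. Set

$$\phi_j(x)=\sqrt J\,\mathsf s(\mathsf c(x))\,\mathbf 1\{\mathsf b(\mathsf c(x))=j\},\qquad j=1,\dots,J.$$

**Proposition 3.2.** *Let $(p,q)\in\mathcal A(\epsilon)$. The cell and hashed dictionaries, and the ridge dictionary with $\hat\mu=\mu$, satisfy*

$$\mathbb ES\ge cJ\|\eta\|^2/k,\qquad\mathbb EF^2\le CJ.\tag{6}$$

*Let $\delta>0$, and let $\hat\mu$ be the empirical measure of $n'\ge C_\delta k$ independent points from $\mu$. With probability at least $1-\delta$, the ridge dictionary satisfies (6) conditionally on $\hat\mu$, with $C$ depending also on $\delta$.*

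## 4 Testing Power of Small Networks

### 4.1 Training by one gradient step with restarts

The bound (6) is only an average. The signal may sit in a few rare dictionaries, so a single draw can fail. We use repeated draws with an acceptance threshold that grows with the number of attempts.

Take two independent blocks of training data, each with $n'$ points from $p$ and $n'$ from $q$. Let $\hat T_1$ and $\hat T_2$ be the corresponding differences of sample means. Given $\tau,V>0$, do the following for $r=1,\dots,(n')^4$.

1. Draw an independent dictionary $\Phi_r=(\phi_{r,j})$.
2. Form $f_r=\sum_j\hat T_1[\phi_{r,j}]\,\phi_{r,j}$.
3. If $\hat T_2[f_r]\ge t_r:=\tau r^{3/5}V/n'$, stop and output $f_r$.

If no candidate is accepted, output zero. Up to scale, step 2 is one gradient step on the empirical softmax objective, started from zero output weights.

**Proposition 4.1.** *For all $\Lambda\ge1$ and $\delta>0$ there is $\tau=\tau(\Lambda,\delta)$ with the following property. If $\mathbb EF^2\le V^2$ and $n'\,\mathbb ES\ge\tau^2V$, then with probability at least $1-\delta$ the output satisfies $\sqrt{n'}\,T[\hat f]>\Lambda\|\hat f\|$.*

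A witness with this property gives a powerful test.

**Lemma 4.2.** *If $\sqrt n\,T[f]>\Lambda\|f\|$, the logit test based on $f$ rejects with probability at least $1-24/(\alpha\Lambda^2)$.*

### 4.2 Shallow and deep networks

**Theorem 4.3.** *Let $0<\epsilon\le1$ and $H\ge3$. For some $n\le C\,N(\epsilon,H)$ there is a polynomial-time training rule with power at least $1-\beta$ on $\mathcal A(\epsilon)$. Its output has at most $H$ neurons, at most $(D+2)H$ nonzero parameters and at most two hidden layers. It has one hidden layer if $\min\{H,k\}\le\epsilon^{-4}$. The rule depends on $\mathcal M$ only through $d$ and $A$.*

All three dictionaries need about $k/(\epsilon^2\sqrt J)$ samples. When this is less than $k$, most cells contain no training point. Only about $\sqrt J/\epsilon^2$ cell features then receive a nonzero coefficient, which explains the middle regime of (1).

Depth allows the trained coefficients to be stored more compactly.

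**Theorem 4.4.** *If $W\ge3D+6$ and $2\le L\le W$, then*

$$n^*(\epsilon,\mathcal N(W,L))\le N(\epsilon,WL)\log^C(1/\epsilon).$$

## 5 Necessary Network Size

### 5.1 A random alternative

Choose a smooth embedding of $[0,1]^d$ into $\mathcal M$ in which ${\rm vol}$ is a constant multiple of Lebesgue measure. One is obtained from any chart by integrating the volume density along the first coordinate, restricting to a small cube and rescaling.

Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $\int\varphi=0$ and $|\varphi|\le1$. Divide the cube into $K=\lfloor c\epsilon^{-1/s}\rfloor^d$ equal subcubes, and let $\varphi_i$ be the copy of $\varphi$ on the $i$-th one. For $\xi\in\{\pm1\}^K$, set

$$\mu={\rm vol},\qquad\eta_\xi=a\sum_{i=1}^K\xi_i\varphi_i,\tag{7}$$

where $a$ is the constant multiple of $\epsilon$ for which $\|\eta_\xi\|=\epsilon$.

For integers $l\ge0$ we have $\|\eta_\xi\|_{H^{2l}}\le C_laK^{2l/d}$. By interpolation, $\|\eta_\xi\|_{H^s}\le CaK^{s/d}\le A$ if $c$ is small. So all these pairs belong to $\mathcal A(\epsilon)$, and $K\asymp k$. We draw $\xi$ uniformly at random.

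**Lemma 5.1.** *Let $\hat e$ be the output of any training rule, with $\|\hat e\|\le1$. Let $I$ be the mutual information between $\mathcal D_{\rm tr}$ and $\hat e$ when $\xi$ is random. For $\bar n\ge1$, let $\mathcal G$ be the event that no subcube contains more than $\bar n$ training points. Then*

$$\mathbb E\big[n\langle\eta_\xi,\hat e\rangle^2\,\mathbf 1_{\mathcal G}\big]\le C\,\frac{n\epsilon^2}k+C\,\frac{n\epsilon^4}k\,\bar n\,(1+I).$$

### 5.2 From correlation to power

A small ratio of mean to standard deviation does not by itself imply low power. A logit can have a huge variance because of a set that the testing sample never visits. We therefore clip it at a level that the sample exceeds about $\epsilon^{-1/2}$ times.

Put $\nu=\epsilon^{-1/2}$. Given $f$, subtract its smallest median under $\mu$. Let $t\ge0$ be the least number with $\mu(|f|>t)\le\nu/n$. Define

$$f^\flat=\max\{-t,\min\{f,t\}\},\qquad f^\circ=f^\flat/\|f^\flat\|,$$

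with $f^\circ=0$ if $t=0$. The function $f^\circ$ does not depend on $\eta$.

**Lemma 5.2.** *Consider a sequence of problems with $\epsilon\to0$, $n\ge\epsilon^{-2}$, $\mu={\rm vol}$ and $|\eta|\le C\epsilon$, and any sequence of measurable real functions $f$. If $\sqrt n\,\langle\eta,f^\circ\rangle\to0$, the logit test based on $f$ rejects with probability at most $\alpha+o(1)$.*

### 5.3 The size–sample law

**Theorem 5.3.** *Every class $\mathcal F$ satisfies $n^*(\epsilon,\mathcal F)\ge c\sqrt k/\epsilon^2$. If $\mathcal F$ is closed under $f\mapsto af+b$, $a>0$, and has pseudo-dimension at most $P$, $P\ge1$, then*

$$n^*(\epsilon,\mathcal F)\ge c\,N\big(\epsilon,P\log^2(1/\epsilon)\big).$$

The theorem also covers permutation-calibrated accuracy tests. They are logit tests based on ${\rm sign}(f)$, and the functions $a\,{\rm sign}(f)+b$ form a class of pseudo-dimension $O(P)$.

Combining the upper and lower bounds gives the main result.

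**Theorem 5.4.** *For all $s>0$, $W\ge3D+6$ and $2\le L\le W$,*

$$\frac{c\,N(\epsilon,WL)}{\log^3(1/\epsilon)}\le n^*(\epsilon,\mathcal N(W,L))\le N(\epsilon,WL)\log^C(1/\epsilon).$$

In particular, up to logarithmic factors, the minimax sample size $n=\sqrt k/\epsilon^2$ is attained exactly when

$$WL\gtrsim\min\{n,k\}=\min\{n,\;n^{2d/(4s+d)}\}.$$

Optimal estimation of an $s$-smooth function from $n$ samples needs only about $n^{d/(2s+d)}$ parameters, at logarithmic depth [9]. A network of that size is therefore polynomially suboptimal for testing, however it is trained.

The extra capacity stores information about the particular sample. In the next statement the pair $(p,q)$ is fixed, so none of the information counted is information about the distributions.

**Corollary 5.5.** *Let $s\ne d/4$ and $C_1>0$. Suppose a training rule, with values in any class, has power at least $1-\beta$ on $\mathcal A(\epsilon)$ with $n\le C_1\sqrt k/\epsilon^2$. Then for some $(p,q)\in\mathcal A(\epsilon)$,*

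$$I_{p,q}(\mathcal D_{\rm tr};\hat f)\ge c\min\{n,k\},$$

*where $c$ depends also on $C_1$. For $s<d/4$ the right side is $cn$.*

### 5.4 The softmax objective

The population softmax objective of [10] is

$$\mathcal L[f]=\frac12\int\log\frac{2e^f}{1+e^f}\,dp+\frac12\int\log\frac2{1+e^f}\,dq .$$

Its unconstrained supremum is ${\rm JSD}(p,q)$. The experiments in [10, Section 3] plot its trained value against the width of a one-hidden-layer network. The next result gives the worst-case behavior of the best attainable value.

**Proposition 5.6.**

*(i) For every $(p,q)\in\mathcal A(\epsilon)$ and $H\ge3$, some one-hidden-layer network with at most $H$ neurons has*
$$\mathcal L[f]\ge c\min\{1,H/k\}\,{\rm JSD}(p,q).$$

*(ii) For every class $\mathcal F$ of pseudo-dimension at most $P$, $P\ge1$, some $(p,q)\in\mathcal A(\epsilon)$ has*
$$\sup_{f\in\mathcal F}\mathcal L[f]\le C\,\frac{P\log k}k\,{\rm JSD}(p,q).$$

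## 6 Proofs

### 6.1 Proofs in Section 3

**Proof of Lemma 3.1.** We will take $c_0\le c_1/8$, so that the conditional $L^m$ norm of $|Z-U|$ is at most $h/8$. Until the last paragraph of the proof, constants do not depend on $c_0$, $c_1$ or the number $\delta$ below. Let $(Z',U')$ be an independent copy of $(Z,U)$.

By the triangle inequality,

$$(1+|z-Z'|/h)^{-m}\le(1+|z-U'|/h)^{-m}(1+|Z'-U'|/h)^m .$$

Given $U'$, the last factor has expectation at most $2^m$. By (2), ${\rm vol}(B(z,r))\le A(2r)^d$ for every $z\in\mathbb R^D$. Summing over dyadic shells and using (4) and (A1), we get

$$\sup_z\mathbb E\,\kappa_h(z,Z')\le Ch^d.\tag{8}$$

For functions $X,Y$ of $(Z,U)$, put $Q(X,Y)=\mathbb E[\kappa_h(Z,Z')X(Z,U)Y(Z',U')]$. By (8) and Cauchy–Schwarz,

$$|Q(X,Y)|\le Ch^d\|X\|\,\|Y\|,\tag{9}$$

with norms in $L^2$ of the joint law.

Let $\bar\kappa(U,U')=\mathbb E[\kappa_h(Z,Z')\mid U,U']$. The same triangle inequality gives $\bar\kappa\le C(1+|U-U'|/h)^{-m}$. By Markov's inequality, $|Z-U|\le h/4$ with conditional probability at least $1/2$. Hence $\bar\kappa\ge c$ when $|U-U'|\le h/2$.

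Let $0<\delta<1/4$ and $\Omega=(A^{3/2}/(\delta\epsilon))^{1/s}$. Let $g_0$ be the projection of $g$ onto the eigenfunctions with $1+\lambda_j\le\Omega^2$, and let $X=g_0(U)$. Then $\|g(U)-X\|\le A^{3/2}\Omega^{-s}=\delta\epsilon$. If $c_0\le\delta$, it follows that

$$\|\eta(Z)-X\|\le2\delta\|\eta\|,\qquad\tfrac12\|\eta\|\le\|X\|\le\tfrac32\|\eta\|.$$

By symmetry,

$$Q(X,X)=\mathbb E[\bar\kappa\,g_0(U)^2]-\tfrac12\mathbb E[\bar\kappa\,(g_0(U)-g_0(U'))^2].$$

The first term is at least $ch^d\|X\|^2$ by (2). By (3), the subtracted term is at most

$$C\sum_{j\ge0}2^{-jm}(2^jh)^{d+2}\int|\nabla g_0|^2\,d{\rm vol}\le Ch^{d+2}\Omega^2\|X\|^2 .$$

Together with (9), this yields

$$Q(\eta,\eta)\ge(c-Ch^2\Omega^2-C\delta)\,h^d\|\eta\|^2 .$$

Choose $\delta$ small. Then choose $c_1$ so that $h\Omega$, which does not depend on $\epsilon$, is small. Finally take $c_0=\min\{\delta,c_1/8\}$. Since $h^d=c_1^d/k$, both claims follow. ∎

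**Proof of Proposition 3.2.** *Cells.* Two points $z,z'$ share a cell with probability $\rho_\square((z-z')/h)$. Write $\mu_{\mathbf i}=\int\mathbf 1_{\mathbf i}\,d\mu$. Lemma 3.1 gives

$$\mathbb E\sum_{\mathbf i}T[\mathbf 1_{\mathbf i}]^2\ge c\|\eta\|^2/k,\qquad\mathbb E\sum_{\mathbf i}\mu_{\mathbf i}^2\le C/k .$$

For both dictionaries, $\mathbb ES=J\,\mathbb E\sum T[\mathbf 1_{\mathbf i}]^2$. In the hashed case this holds because the signs remove the cross terms. Both Gram matrices are diagonal. For the cell dictionary, $\mathbb EF^2=Jk\,\mathbb E\sum\mu_{\mathbf i}^2$. For the hashed dictionary, two distinct cells share a bucket with probability $1/J$, so $\mathbb EF^2\le J+J^2\,\mathbb E\sum\mu_{\mathbf i}^2$. Since $J\le k$, (6) follows.

*Ridges: the signal.* By the definition of $\rho_\ell$,

$$\int\psi_\omega(z)\psi_\omega(z')\,d\omega=\ell^{-1}\rho_\ell((z-z')/h).\tag{10}$$

For $\ell=m$, Lemma 3.1 therefore gives

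$$\int T[\psi_\omega]^2\,d\omega\ge c\|\eta\|^2/k.\tag{11}$$

The function $\psi_m$ is a fixed linear combination of translates of $\psi_2$, and $d\omega$ is invariant under translation of $b$. By the triangle inequality in $L^2(d\omega)$, (11) also holds for $\ell=2$.

Given $\hat\mu$,

$$\mathbb ES=J\int\mathbf 1\{\hat\mu(\Sigma_\omega)>0\}\,T[\psi_\omega]^2\,d\omega .$$

If $\hat\mu=\mu$, the indicator can be dropped. For the empirical measure, use

$$T[\psi_\omega]^2\le C\mu(\Sigma_\omega)\int_{\Sigma_\omega}\eta^2\,d\mu,\qquad\mu(\Sigma_\omega)(1-\mu(\Sigma_\omega))^{n'}\le1/n' .$$

By (5), the part of the integral removed by the indicator has expectation at most $C\|\eta\|^2/n'$. If $n'\ge C_\delta k$, it is less than half the right side of (11) with probability at least $1-\delta/2$.

*Ridges: the noise.* Given $\hat\mu$,

$$\mathbb EF^2=J\,\mathbb E\|\phi_\omega\|^4+J(J-1)\,\mathbb E\langle\phi_\omega,\phi_{\omega'}\rangle^2 .$$

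The second term occurs only for $\ell=m$. By (10), boundedness of $\rho_m$ and Lemma 3.1,

$$\mathbb E\langle\phi_\omega,\phi_{\omega'}\rangle^2\le\iint\langle\psi_\omega,\psi_{\omega'}\rangle^2\,d\omega\,d\omega'=m^{-2}\iint\rho_m\Big(\frac{z-z'}h\Big)^2d\mu\,d\mu\le\frac Ck .$$

For the first term,

$$\mathbb E\|\phi_\omega\|^4\le C\int\frac{\mu(\Sigma_\omega)^2}{\hat\mu(\Sigma_\omega)}\mathbf 1\{\hat\mu(\Sigma_\omega)>0\}\,d\omega .$$

By (5), the integral equals $1$ if $\hat\mu=\mu$. If $Y$ is binomial with parameters $(n',\pi)$, then $\mathbb E[\mathbf 1\{Y>0\}/Y]\le2\,\mathbb E[1/(Y+1)]\le2/(n'\pi)$. So for the empirical measure the integral has expectation at most $2$, and it is at most $4/\delta$ with probability at least $1-\delta/2$. ∎

### 6.2 Proofs in Section 4

**Proof of Proposition 4.1.** Fix a dictionary, and let $\theta+\zeta$ be the coefficient vector of the candidate $f$. Then $\zeta$ is centered with covariance at most $2\Gamma/n'$, and $T[f]=S+\theta\cdot\zeta$. Since $\|\Gamma\|_{\rm op}\le F$,

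$$\mathbb E(\theta\cdot\zeta)^2\le\frac{2FS}{n'},\qquad\|f\|^2\le2FS+2\zeta^\top\Gamma\zeta,\qquad\mathbb E\,\zeta^\top\Gamma\zeta\le\frac{2F^2}{n'}.\tag{12}$$

*Step 1: weak candidates are not accepted.* Define the events

$$\mathcal W=\{\sqrt{n'}\,T[f]\le\Lambda\|f\|\},\qquad\mathcal B=\{|\theta\cdot\zeta|>S/2\}.$$

By Chebyshev's inequality, $S\Pr(\mathcal B)\le8F/n'$. On $\mathcal W\setminus\mathcal B$ we have $S\le2\Lambda\|f\|/\sqrt{n'}$, and hence $2FS\le\frac12\|f\|^2+8\Lambda^2F^2/n'$. With (12), this gives

$$\|f\|^2\mathbf 1_{\mathcal W}\le16\Lambda^2F^2/n'+4\zeta^\top\Gamma\zeta+2FS\,\mathbf 1_{\mathcal B}.$$

Averaging over the first block and the dictionary, we obtain $\mathbb E[\|f\|^2\mathbf 1_{\mathcal W}]\le40\Lambda^2V^2/n'$.

Given $f$, the variance of $\hat T_2[f]$ is at most $2\|f\|^2/n'$. So on $\mathcal W$ the second moment of its positive part is at most $6\Lambda^2\|f\|^2/n'$. By Markov's inequality, candidate $r$ is weak and meets its threshold with probability at most $240\Lambda^4\tau^{-2}r^{-6/5}$. Since $\sum r^{-6/5}\le6$, the total probability is at most $1440\Lambda^4/\tau^2$.

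*Step 2: some dictionary has a large signal.* Let $\Delta=\mathbb ES$ and $\tilde S=\min\{S,32V^2/\Delta\}$. We have $S\le4\|\Gamma\|_{\rm op}\|\eta\|^2\le4F$. Thus $\mathbb ES^2\le16V^2$, and $\mathbb E\tilde S\ge\Delta/2$. For $\tau\ge2$, the hypothesis $n'\Delta\ge\tau^2V$ gives

$$(\tilde S/4t_1)^{5/3}\le\big(8(n')^2/\tau^3\big)^{5/3}\le(n')^4 .$$

Hence, by Jensen's inequality,

$$\sum_{r\le(n')^4}\Pr(S\ge4t_r)\ge\mathbb E\big\lfloor(\tilde S/4t_1)^{5/3}\big\rfloor\ge(\tau/8)^{5/3}-1 .$$

The dictionaries are independent. So, except with probability $\exp(1-(\tau/8)^{5/3})$, there is a first index $r^*\le(n')^4$ with $S_{r^*}\ge4t_{r^*}$. By Markov's inequality, except with probability $6/\tau$, we also have $F_r\le\sqrt\tau\,r^{3/5}V$ for every $r$.

*Step 3: that candidate meets its threshold.* Condition on dictionaries with these two properties. At index $r^*$ we have $F/(n'S)\le1/(4\sqrt\tau)$. The score $\hat T_2[f_{r^*}]$ is the inner product of two independent copies of $\theta+\zeta$. It has mean $S$ and variance at most

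$$4FS/n'+4F^2/(n')^2\le2S^2/\sqrt\tau .$$

It is therefore at least $S/4\ge t_{r^*}$, except with probability $4/\sqrt\tau$.

For large $\tau$, with probability at least $1-\delta$ the search accepts a candidate and that candidate is not weak. ∎

**Proof of Theorem 4.3.** For $P\ge1$, let $J$ be the largest power of two not exceeding $\min\{k,\max\{P,\epsilon^4P^2\}\}$. Then $k/(\epsilon^2\sqrt J)\asymp N(\epsilon,P)$, and one of the following holds:

$$\text{(a) }J\le\min\{P,\epsilon^{-4}\};\qquad\text{(b) }J>\epsilon^{-4}\text{ and }\sqrt J\le\epsilon^2P .$$

Put $n'=\lceil C_2k/(\epsilon^2\sqrt J)\rceil$ and $n=3n'$, and split the training set into three blocks. Two are used in Section 4.1. The third gives $n'$ independent points from $\mu$, by choosing between its $i$-th point from $p$ and its $i$-th point from $q$ with a fair coin.

Take $V=C\sqrt J$ according to (6), $\delta=\beta/8$, and $\Lambda$ with $24/(\alpha\Lambda^2)\le\delta$. For large $C_2$, Propositions 3.2 and 4.1 and Lemma 4.2 give power at least $1-3\delta$. This holds for the cell and hashed dictionaries in both cases. It holds for the ridge dictionary in case (a), where $n'\ge C_2k$. It remains to realize the output as a network.

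In case (a), use ridges. The output has one hidden layer with at most $(m+1)P$ neurons. If $P=1$ we may take $\ell=2$, which uses three neurons.

In case (b), use cells. Only an included cell that meets the first block can have a nonzero coefficient, and only for cells meeting that block must the inclusion be drawn. The number of nonzero coefficients is dominated by a binomial variable with parameters $(2n',J/k)$. By a Chernoff bound and a union bound over $r$, with probability at least $1-1/n$ every candidate has at most

$$C(nJ/k+\log n)\le C\sqrt J/\epsilon^2\le CP$$

of them. Here we used $\log n\le C\epsilon^{-2}$. If the bound fails, output zero.

Call $x$ *regular* for a grid if every coordinate of $u=Gx/h+\upsilon$ has absolute value at most $n^9$ and distance at least $n^{-6}$ from the integers. The fractional parts of the coordinates are uniform. Also $\mathbb E|x|\le4$ under $p$ and $q$, and $1/h\le Ck\le Cn^2$. By Markov's inequality and a union bound, with probability at least $1-C/n$ all testing points are regular for all the grids. At regular points,

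$$\mathbf 1_{\mathbf i}(x)=\Big(1-n^6\sum_{j=1}^m\big[(\mathbf i_j-u_j)_++(u_j-\mathbf i_j-1)_+\big]\Big)_+ .$$

Replacing the indicators by these subnetworks leaves the test unchanged on that event. The result has two hidden layers and at most $CP$ neurons. Since $n\ge C_2$, the power is at least $1-\beta$ for large $C_2$.

Finally, take $P=H/C_3$ with $C_3$ large. If this is less than one, use three neurons. Since

$$N(\epsilon,P/\lambda)\le\lambda N(\epsilon,P)\qquad(\lambda\ge1),\tag{13}$$

we get $n\le CN(\epsilon,H)$. Each neuron has one bias, one outgoing weight and at most $D$ weights from the input. If $\min\{H,k\}\le\epsilon^{-4}$, case (a) applies. ∎

The deep construction uses the bit extraction technique of [4], in the following form.

**Lemma 6.1.** *Any table of $2^{a+b}$ bits can be read exactly, given the binary address, by a ReLU network of depth $O(2^b)$ with $O((a+1)2^a+(b+1)2^b)$ nonzero parameters.*

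**Proof of Theorem 4.4.** Given $P\ge1$, choose $J$ and $n$ as in the preceding proof. Note that $\log n\le C\log(1/\epsilon)$.

In case (a), use the hashed dictionary. The output is

$$(J/n')\,\mathsf s(\mathsf c(x))\,\mathsf t_{\mathsf b(\mathsf c(x))},$$

where $\mathsf t_1,\dots,\mathsf t_J$ are integers of absolute value at most $2n'$. Store them in a table.

In case (b), use the cell dictionary. The output is $(k/n')\,\mathsf t_{\mathsf c(x)}$, where at most $CP$ of the integers $\mathsf t_{\mathbf i}$ are nonzero. Store the pairs $(\mathbf i,\mathsf t_{\mathbf i})$ with $\mathsf t_{\mathbf i}\neq0$ and $\|\mathbf i\|_\infty\le n^9$ in sorted order, to be found by binary search.

In both cases the table has $O(P\log n)$ bits and addresses of length $O(\log n)$. At a regular point, the digits of $\mathsf c(x)$ are obtained by $O(\log n)$ successive comparisons with integers. Each comparison is computed exactly by two ReLUs, because of the gap $n^{-6}$. From these digits, the integer part of the output is computed by polylogarithmically many Boolean gates and table reads. ReLU neurons simulate Boolean gates exactly and pass bits unchanged between layers.

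For an integer $L'\ge1$, apply Lemma 6.1 with $2^b$ of the order of the smaller of $L'$ and the table size. We obtain a network that agrees with the output at regular points, and has

$$\text{depth}\le\lambda L',\qquad\text{number of nonzero parameters}\le\lambda(P/L'+L').$$

Here $\lambda=\log^C(1/\epsilon)$ does not depend on $P$ or $L'$. As before, the power is at least $1-\beta$.

If $L\ge4\lambda$, take $L'=\lfloor L/(2\lambda)\rfloor$ and $P=WL'/(2\lambda)$. Then $P\ge WL/(8\lambda^2)\ge1$, and the network lies in $\mathcal N(W,L)$ because $L\le W$. If $L<4\lambda$, use Theorem 4.3 with $H=\lfloor W/(D+2)\rfloor\ge3$. In either case (13) gives the claim. ∎

### 6.3 Proofs in Section 5

**Proof of Lemma 5.1.** Write the training set as points $z_t$ with labels $l_t=1$ for $p$ and $l_t=-1$ for $q$. The likelihood $\prod_t(1+l_t\eta_\xi(z_t))$ factors over the subcubes. So the $\xi_i$ are independent given the data, with means

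$$\bar\xi_i=\tanh\chi_i,\qquad\chi_i=\sum_tl_t\,{\rm artanh}(a\varphi_i(z_t)).$$

Let $v_i=\langle\varphi_i,\hat e\rangle$. The $\varphi_i$ are orthogonal with $\|\varphi_i\|^2\le1/K$, so $|v|^2\le1/K$. We have

$$\langle\eta_\xi,\hat e\rangle=a\,(\xi-\bar\xi)\cdot v+a\,\bar\xi\cdot v .$$

Given the data, $v$ is independent of $\xi$. Hence the first term has second moment at most $a^2/K$.

For the second term, condition on which subcube, if any, contains each training point. Since $\int\varphi_i\,d\mu=0$, these memberships are independent of $\xi$. Given them, the $\bar\xi_i$ are therefore independent and centered.

Suppose subcube $i$ contains $n_i$ points. Given also $\xi_i$, the variable $\chi_i$ is a sum of $n_i$ independent terms, each bounded by $2a$ and with mean $O(a^2)$. Writing $\tilde\chi_i$ for the centered sum,

$$|\bar\xi_i|\le\min\{1,Cn_ia^2\}+|\tilde\chi_i|\le Ca\sqrt{n_i}+|\tilde\chi_i|.$$

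By Hoeffding's inequality, $\bar\xi_i$ has sub-Gaussian norm at most $Ca\sqrt{n_i}$. It follows that for every fixed $v$ with $|v|^2\le1/K$,

$$\mathbb E\exp\Big(\frac{cK(\bar\xi\cdot v)^2\mathbf 1_{\mathcal G}}{a^2\bar n}\Big)\le2 .$$

Apply the Donsker–Varadhan inequality $\mathbb E_{\mathsf P}X\le{\rm KL}(\mathsf P\|\mathsf Q)+\log\mathbb E_{\mathsf Q}e^X$, with $\mathsf P$ the joint law of $(\mathcal D_{\rm tr},v)$ and $\mathsf Q$ the product of its marginals. It gives

$$\mathbb E[(\bar\xi\cdot v)^2\mathbf 1_{\mathcal G}]\le Ca^2\bar n(1+I)/K .$$

Since $a\asymp\epsilon$ and $K\asymp k$, the lemma follows. ∎

**Proof of Lemma 5.2.** Note that $\nu\to\infty$, $\nu\epsilon\to0$ and $\nu^2/n\to0$. Assume that the median of $f$ has been subtracted. We may treat the subsequences with $t=0$ and $t>0$ separately.

If $t=0$, then $f$ vanishes outside a set of measure at most $\nu/n$. The law of $f$ under $p$, or under $q$, has $\chi^2$-divergence $O(\epsilon^2\nu/n)$ from its law under $\mu$. So the $2n$ values of $f$ are within $o(1)$ in total variation of their null law, and the claim follows.

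Let $t>0$. We show that the observed statistic and the permutation distribution are close to the same reference law.

*Step 1: normalization.* Rescale $f$ so that $n\|f^\flat\|^2=1$. The hypothesis becomes $n\langle\eta,f^\flat\rangle\to0$. Since $\mu$ has no atoms, there is a set $E$ with

$$\{|f|>t\}\subset E\subset\{|f|\ge t\},\qquad\mu(E)=\nu/n .$$

In particular $\nu t^2\le1$, so $t\to0$.

Let $b$ be the mean of $f$ on $E^c$ and put $u=f-b$. We may compute the test with $u$. Since zero is a median of $f$, we have $|b|\le2t/3$ eventually. Thus $|u|\ge t/3$ on $E$ and $|u|\le2t$ on $E^c$. Put

$$v=2n\int_{E^c}u^2\,d\mu\le2 .$$

The median property also gives $|u|\ge|b|$ on a subset of $E^c$ of measure at least $1/3$. Hence $\int_{E^c}f^2\,d\mu\le4\int_{E^c}u^2\,d\mu$, and

$$1=\nu t^2+n\int_{E^c}f^2\,d\mu\le\nu t^2+2v.\tag{14}$$

*Step 2: the reference law.* Let $\mathcal Z$ be the unlabeled set of testing points in $E$, and let $M=|\mathcal Z|$. With probability tending to one, $\nu\le M\le3\nu$. We work on this event. Given $\mathcal Z$, define

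$$R=\sum_{z\in\mathcal Z}\varsigma_zu(z)+\sqrt v\,\gamma,$$

with independent fair signs $\varsigma_z$ and an independent standard Gaussian $\gamma$. We claim that for all $r\ge0$,

$$\sup_x\Pr(|R-x|\le r\mid\mathcal Z)\le C(r+\nu^{-1/2}).\tag{15}$$

If $v\ge1/4$, the Gaussian term gives this. Otherwise $\nu t^2\ge1/2$ by (14). Erdős's form of the Littlewood–Offord inequality [15] says that a randomly signed sum of $M$ numbers of modulus at least $t/3$ falls in any open interval of length $2t/3$ with probability at most $M^{-1/2}$. The left side of (15) is then at most $C(1+r/t)/\sqrt\nu$, as required.

By (15), any law within $o(1)$ of that of $R$ in the Lévy metric is also within $o(1)$ in the Kolmogorov metric.

*Step 3: the observed statistic.* Given $\mathcal Z$, consider a labeling $(l_z)$ with $M_+$ positive and $M_-$ negative labels. Its probability is proportional to

$$\frac{n!}{(n-M_+)!}\,\frac{n!}{(n-M_-)!}\,(1-p(E))^{n-M_+}(1-q(E))^{n-M_-}\prod_{z\in\mathcal Z}(1+l_z\eta(z)).$$

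This is constant over labelings up to a factor $1+O(\nu\epsilon+\nu^2/n)$. So the labels are within $o(1)$ in total variation of independent fair signs.

Given these labels, the contribution of $E^c$ to $n\hat T$ is a sum of independent terms bounded by $2t$. Since $\int_{E^c}u\,d\mu=0$, its mean is $O(n|\int_{E^c}u\eta\,d\mu|)$. Since $\int\eta\,d\mu=0$,

$$n\int_{E^c}u\eta\,d\mu=n\langle\eta,f^\flat\rangle-n\int_E(f^\flat-b)\eta\,d\mu=o(1)+O(\epsilon\nu t)=o(1).$$

Its variance is $v+o(1)$, because $|\eta|\le C\epsilon$ and $M=o(n)$. By Lindeberg's theorem, its law is within $o(1)$ of that of $\sqrt v\gamma$ in the Lévy metric. Along subsequences with $v\to0$, Chebyshev's inequality gives the same conclusion. These estimates are uniform in $\mathcal Z$ and the labels. Thus, given $\mathcal Z$, the laws of $n\hat T$ and $R$ are within $o(1)$ in the Kolmogorov metric.

*Step 4: the permutation distribution.* Condition on the whole testing set and relabel it at random. The new labels on $\mathcal Z$ are within $O(\nu^2/n)$ in total variation of independent fair signs. Given them, the positive labels outside $E$ form a simple random sample, with sampling fraction $1/2+O(\nu/n)$.

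The sum of $u$ over the testing points outside $E$ has mean zero and variance at most $v$. The sum of $u^2$ over those points has mean $v$ and variance at most $4t^2v$. Consequently their permuted contribution has conditional mean $o_P(1)$ and conditional variance $v+o_P(1)$.

The central limit theorem for simple random sampling [20] applies when the sampling fraction stays away from $0$ and $1$ and the largest centered value is negligible relative to the standard deviation. Here all values are bounded by $2t\to0$. As in Step 3, the permuted contribution is therefore within $o_P(1)$ of $\sqrt v\gamma$ in the Lévy metric. So the permutation distribution of $n\hat T$ is within $o_P(1)$ of the law of $R$ in the Kolmogorov metric.

*Step 5: conclusion.* Let $\Psi(x)=\Pr(R\ge x\mid\mathcal Z)$ and fix $\delta>0$. By Step 4, outside an event of probability $o(1)$, rejection implies $\Psi(n\hat T)\le\alpha+\delta$. The set $\{x:\Psi(x)\le\alpha+\delta\}$ is a half-line determined by $\mathcal Z$, and $R$ falls in it with conditional probability at most $\alpha+\delta$. By Step 3, the rejection probability is at most $\alpha+\delta+o(1)$. ∎

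**Proof of Theorem 5.3.** Consider the mixture over $\xi$ of the law of all $4n$ observations. Its $\chi^2$-divergence from the null $p=q={\rm vol}$ satisfies Ingster's bound

$$1+\chi^2=\mathbb E(1+\langle\eta_\xi,\eta_{\xi'}\rangle)^{4n}\le\mathbb E\exp\Big(\frac{4n\epsilon^2}K\sum_i\xi_i\xi_i'\Big)\le\exp\Big(\frac{8n^2\epsilon^4}K\Big),$$

where $\xi'$ is an independent copy of $\xi$. Since $1-\beta>\alpha$, the first claim follows.

Put $P'=P\log^2(1/\epsilon)$. If the second claim fails, there is a sequence of classes and training rules with $\epsilon\to0$, power at least $1-\beta$, and $n=o(N(\epsilon,P'))$. By the first claim, $n\ge c\sqrt k/\epsilon^2$. So the second term of (1) dominates, and

$$\frac{n\epsilon^2\sqrt{P'}}k\to0,\qquad\frac{n\epsilon^4P'}k\to0.\tag{16}$$

In particular $\epsilon^{-2}\le n\le k/\epsilon^2$ eventually, and $\log n\asymp\log(1/\epsilon)$.

For $f\in\mathcal F$ with $t>0$, the function $f^\flat/t$ is a member of $\mathcal F$ clipped to $[-1,1]$, and its norm is at least $n^{-1/2}$. By (F1), these functions contain an $n^{-2}$-net of cardinality at most $\exp(CP\log n)$. Normalize the elements of the net and add the zero function. Every $f^\circ$ is then within $2n^{-3/2}$ of one of the resulting functions.

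Let $\hat e$ be the one nearest to $\hat f^\circ$. Its mutual information with the training set is at most $CP\log n$. By a Chernoff bound, $\Pr(\mathcal G)\to1$ for $\bar n=C(n/k+\log k)$. The bound of Lemma 5.1 is then at most

$$C\Big(\frac{n\epsilon^2}k+\frac{n^2\epsilon^4P'}{k^2}+\frac{n\epsilon^4P'}k\Big),$$

which tends to zero by (16). Hence $\sqrt n\langle\eta_\xi,\hat f^\circ\rangle\to0$ in probability.

Choose $\delta_\epsilon\to0$ such that $\sqrt n|\langle\eta_\xi,\hat f^\circ\rangle|\le\delta_\epsilon$ with probability tending to one. Lemma 5.2 holds for arbitrary sequences, so it holds uniformly over the pairs $(\xi,f)$ satisfying this inequality. Given $\xi$, the testing set is independent of $\hat f$. The power averaged over $\xi$ is therefore at most $\alpha+o(1)$, a contradiction. ∎

**Proof of Theorem 5.4.** The upper bound is Theorem 4.4. If $WL\ge k$, then $N(\epsilon,WL)\le2\sqrt k/\epsilon^2$, and the first part of Theorem 5.3 gives the lower bound.

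Let $WL<k$. After deleting neurons with no nonzero outgoing weight, a network in $\mathcal N(W,L)$ has at most $W$ neurons. So the class is a union of at most $(W+D)^{CW}$ fixed architectures. By Sauer's lemma, a union of $M$ classes of pseudo-dimension at most $P_0$ has pseudo-dimension $O(P_0+\log M)$. With (F2), the pseudo-dimension of $\mathcal N(W,L)$ is at most $CWL\log(1/\epsilon)$. The class is closed under $f\mapsto af+b$. Apply Theorem 5.3 and (13). ∎

**Proof of Corollary 5.5.** Suppose that the claim fails. Then along a sequence with $\epsilon\to0$, the information is $o(\min\{n,k\})$ uniformly over the pairs (7). By Theorem 5.3, $n\asymp\sqrt k/\epsilon^2$. With $\xi$ random, the chain rule and data processing give

$$I(\mathcal D_{\rm tr};\hat f^\circ)\le I(\xi;\mathcal D_{\rm tr})+I(\mathcal D_{\rm tr};\hat f\mid\xi)\le2n\epsilon^2+o(\min\{n,k\})=o(\min\{n,k\}).$$

Here $I(\xi;\mathcal D_{\rm tr})$ was bounded by the average Kullback–Leibler divergence from the null, and $n\epsilon^2\asymp\sqrt k$.

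Since $s\ne d/4$, the ratio $n/k$ has the order of a nonzero power of $\epsilon$. Thus $\Pr(\mathcal G)\to1$ already for $\bar n=C\max\{1,n/k\}$. For $s>d/4$ this is a Chernoff bound. For $s<d/4$, a given subcube contains at least $j$ points with probability at most $(2n/K)^j$, and a large fixed $j$ suffices.

Now $n\epsilon^4/k\asymp1/n$, so $(n\epsilon^4/k)\,\bar n\asymp1/\min\{n,k\}$. Lemma 5.1 with $\hat e=\hat f^\circ$ shows that $\sqrt n\langle\eta_\xi,\hat f^\circ\rangle\to0$ in probability. Lemma 5.2 gives a contradiction as before. ∎

**Proof of Proposition 5.6.** (i) Use the ridge dictionary with $\hat\mu=\mu$. If $H\le m$, take $\ell=2$ and $J=1$. Otherwise take $\ell=m$ and $J=\lfloor\min\{H/(m+1),k\}\rfloor$. Let $f=\sum_j\theta_j\phi_j$, so that $T[f]=S$. Since $\|\phi_j\|\le C$,

$$\mathbb E\|f\|^2\le C\,\mathbb ES+J(J-1)\|\mathbb E\,\theta_1\phi_1\|^2 .$$

Let $\mathcal K$ be the positive semidefinite operator on $L^2(\mu)$ with kernel (10). Then $\mathbb E\,\theta_1\phi_1=2\mathcal K\eta$ and $\mathbb ES=4J\langle\eta,\mathcal K\eta\rangle$. For $\ell=m$, (9) gives $\|\mathcal K\|_{\rm op}\le C/k$, so $\|\mathcal K\eta\|^2\le(C/k)\langle\eta,\mathcal K\eta\rangle$. In both cases $\mathbb E\|f\|^2\le C\,\mathbb ES$.

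For $\lambda>0$,

$$\mathcal L[\lambda f]=\frac\lambda4T[f]-\int\log\cosh\frac{\lambda f}2\,d\mu\ge\frac\lambda4T[f]-\frac{\lambda^2}8\|f\|^2 .$$

For a small constant $\lambda$, this gives $\mathbb E\,\mathcal L[\lambda f]\ge c\,\mathbb ES$. Now use (6).

(ii) Put $g=\tanh(f/2)$. Since $\log(1+x)\le x-x^2/4$ on $(-1,1)$,

$$\mathcal L[f]=\frac12\int\big[(1+\eta)\log(1+g)+(1-\eta)\log(1-g)\big]d\mu\le\langle\eta,g\rangle-\frac14\|g\|^2 .$$

By (F1), the functions $g$ have an $(\epsilon^2/k)$-net in $L^2({\rm vol})$ of cardinality at most $\exp(CP\log k)$. By Hoeffding's inequality and a union bound, some $\xi$ in (7) satisfies

$$\langle\eta_\xi,g\rangle\le C\epsilon\sqrt{P\log k/k}\;\|g\|$$

for every $g$ in the net. Maximizing over $\|g\|$ and adding the error of the net gives $\mathcal L[f]\le C\epsilon^2P\log k/k$ for all $f\in\mathcal F$. Finally, ${\rm JSD}(p,q)\ge\epsilon^2/2$. ∎

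## 7 Conclusion and discussion

Up to logarithmic factors, the sample complexity of the logit test depends on a ReLU network budget only through the product of weights and depth, according to (1). Three neurons detect a smooth difference once there are enough data to estimate it. Larger networks are needed to detect it with fewer data, and at the minimax limit they must store much more information than the sample contains about the alternative.

The results have several limits. The lower bound concerns the held-out average of the logit. Some restriction on the statistic is unavoidable, because a single real output can encode the whole input. The training rules are tuned to $\epsilon$, $s$, $d$ and $A$, and we do not show that ordinary stochastic gradient descent attains the curve. The deep construction, like other uses of bit extraction, needs weights of high precision. The exact logarithmic factors remain open, as does the sample complexity of one hidden layer when $\min\{H,k\}>\epsilon^{-4}$.

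## Appendix A. Proofs of technical lemmas

**Existence of $A$ in (2) and (3).** On a compact connected embedded manifold, Euclidean and geodesic distances are comparable. The exponential maps have Jacobians bounded above and below on balls of a fixed small radius. This gives (2).

For (3) with small $r$, write $u'=\exp_uv$ with $|v|\le Cr$, and use

$$(g(u)-g(u'))^2\le|v|^2\int_0^1|\nabla g(\exp_utv)|^2\,dt .$$

Integrate over $(u,v)$. The geodesic flow preserves the Liouville measure on $\{|v|\le Cr\}$, so the integral is at most $Cr^{d+2}\int|\nabla g|^2\,d{\rm vol}$. For $r$ bounded away from zero, (3) follows from the Poincaré inequality. ∎

**Proof of Lemma 4.2.** Write $T=T[f]>0$. Since ${\rm Var}\,\hat T\le2\|f\|^2/n$, we have $\Pr(\hat T<T/2)\le8/\Lambda^2$.

Given the testing set, the permuted statistic has mean zero and variance

$$V_0=\frac2{n(2n-1)}\sum_z(f(z)-\bar f)^2,$$

where the sum is over the pooled points and $\bar f$ is the pooled mean. Thus $\mathbb EV_0\le4\|f\|^2/n$. When $\hat T\ge T/2$, Chebyshev's inequality bounds the $p$-value by $4V_0/T^2$. This exceeds $\alpha$ with probability at most $16/(\alpha\Lambda^2)$. ∎

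**Proof of Lemma 6.1.** Split the address into $u\in\{0,1\}^a$ and $v\in\{0,1\}^b$, and identify $v$ with an index in $\{1,\dots,2^b\}$. On Boolean inputs, the indicator of one particular address is computed by a single neuron. A linear combination of $2^a$ such neurons gives

$$y_0=\sum_{i=1}^{2^b}2^{-i}\,\mathsf t(u,i),$$

where $\mathsf t$ is the table. For $i=1,\dots,2^b$, compute

$$\mathsf t(u,i)=\mathbf 1\{y_{i-1}\ge1/2\},\qquad y_i=2y_{i-1}-\mathsf t(u,i).$$

Two ReLUs compute the comparison exactly, since $y_{i-1}$ is a multiple of $2^{-2^b}$. At each step, add $(\mathsf t(u,i)+\mathbf 1\{v=i\}-1)_+$ to a running sum. All stored quantities are nonnegative and pass through ReLUs unchanged. Each step uses $O(1)$ layers and $O(b+1)$ parameters, and the final sum is $\mathsf t(u,v)$. ∎
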